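\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\def\norm#1{\lVert#1\rVert}
\let\eps=\varepsilon
\def\E{\operatorname{\mathbb{E}}}
\def\Diam{\operatorname{diam}}
\def\Reals{{\mathbb{R}}}
\def\Complexes{{\mathbb{C}}}

\begin{document}

\title{Bounds of Hoeffding type for non-normal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Isaev and McKay bounded the exponential moment of a complex random variable in terms of its diameter. We ask what happens when the real and imaginary parts need not commute. For an operator $A$ whose numerical range has diameter $d<2$, we prove that $\abs{\log\E e^{A-\E A}}\le-\log(1-d/2)-d/2$ in every state. The bound is attained, and at $d=2$ the expectation can vanish. We also find the sharp form of Jensen's inequality given the diameters of the two parts, and show that for sufficiently small $d$ the largest possible value of $\abs{\E e^{A-\E A}}$ is exactly $e^{d^2/8}$.
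\end{abstract}

\section{Introduction}

The starting point is the following pair of estimates.

\begin{lemma}[\cite{Hoeffding,IM}]\label{classical}
Suppose the support of a complex random variable $Z$ has diameter at most $d$. Then
\begin{equation}\label{IMbound}
  \abs{\E e^{Z-\E Z}-1}\le e^{d^2/8}-1 .
\end{equation}
If $Z$ is real, then $1\le\E e^{Z-\E Z}\le e^{d^2/8}$.
\end{lemma}

The real case is due to Hoeffding. The complex case is due to Isaev and McKay, who applied it to asymptotic enumeration~\cite{IM2}. By the spectral theorem, \eqref{IMbound} is a statement about $H+iK$, where $H$ and $K$ are commuting self-adjoint operators. Neither its hypothesis nor its conclusion needs commutativity to make sense, so we ask how much of the lemma survives without it.

Fix a unit vector $x$ in a complex Hilbert space and write $\E B=\langle Bx,x\rangle$. (The GNS construction puts every state in this form.) Throughout, $A=H+iK$ is a bounded operator, with $H$ and $K$ self-adjoint. Define
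\[
  W(A)=\{\langle Au,u\rangle : \norm u=1\},\qquad
  \Diam A=\sup\{\abs{z-z'} : z,z'\in W(A)\}.
\]
The diameter of the numerical range $W(A)$ is studied in~\cite{BR}. If $A$ is multiplication by $Z$ on $L^2$ and $x=1$, then $\E$ and $\Diam$ have their usual meanings.

For a random variable, $\E e^Z$ cannot vanish until the diameter reaches $\pi$, since before that $e^Z$ stays in an open half-plane bounded by a line through $0$. Our main theorem finds the threshold for operators, together with the best bound below it. The logarithm is continued along $t\mapsto\E e^{t(A-\E A)}$ from its value $0$ at $t=0$.

\begin{thm}\label{main}
If $\Diam A\le d<2$, then $\E e^{A-\E A}\ne0$ and
\[
  \bigl|\log\E e^{A-\E A}\bigr|\le-\log\bigl(1-\tfrac d2\bigr)-\tfrac d2 .
\]
Equality is attained for each $d<2$, and $\E e^{A-\E A}=0$ is possible when $\Diam A=2$.
\end{thm}

\begin{cor}\label{range}
If $\Diam A<2$, and in particular if the numerical radius of $A$ is less than $1$, then $0\notin\overline{W(e^A)}$. Neither constant can be increased.
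\end{cor}

The two parts of $A$ can also be measured separately. For $a,b\ge0$, let $g$ solve
\[
  g''-2ag'+b^2g=0,\qquad g(0)=1,\quad g'(0)=0 .
\]
We will see that the first positive zero of $g$ is
\[
  T=\int_0^\infty\frac{ds}{a\sinh s+b\cosh s},
\]
where $T=\infty$ if $b=0$.

\begin{thm}\label{jensen}
If $\Diam H\le2a$ and $\Diam K\le2b$, then
\[
  g(t)\le\abs{\E e^{t(A-\E A)}}\le e^{a(a+b)t^2/2},
\]
the first inequality for $0\le t<T$ and the second for all $t\ge0$. The first is attained for all $a,b$ and $t<T$, and for each $t\ge T$ the expectation can vanish.
\end{thm}

For $b=0$ this is the real case of Lemma~\ref{classical}. For $a=0$ the lower bound is $\cos bt$, as in the quantum speed limit of Mandelstam and Tamm~\cite{MT}.

The closest earlier results that we know are speed limits for non-Hermitian evolution. The bound of Impens et al.~\cite{Impens} on the angular speed of $e^{tA}x$ excludes zeros for $t<\pi/(2a+2b)$. This is less than $T$ whenever $a>0$, and gives the threshold $\pi/2$ instead of $2$. Pro\'sniak and \.Zyczkowski~\cite{PZ} found optimal times for time-dependent generators of given norm. Nishiyama and Hasegawa~\cite{NH} bound $\abs{\E e^{tA}}$ from below in terms of $\E A$ when $H$ and $K$ commute, and Wang, Hao and Yi~\cite{WHY} replace the inner product by a biorthogonal pairing. In operator theory, the mapping theorem of Berger and Stampfli~\cite{BS}, applied to $\tanh(A/2)$, gives Corollary~\ref{range} for numerical radius below $2\arctan\frac12\approx0.927$.

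For small diameter we can also say exactly what becomes of the two upper bounds in Lemma~\ref{classical}.

\begin{thm}\label{small}
There is an absolute constant $d_1\in(0,4]$ such that the following hold whenever $\Diam A\le d$.
\begin{itemize}
\item[(a)] If $d\le\frac65$, then $\abs{\E e^{A-\E A}-1}\le1-(1-\frac d2)e^{d/2}$.
\item[(b)] If $d\le d_1$, then $\abs{\E e^{A-\E A}}\le e^{d^2/8}$.
\end{itemize}
Each bound is attained for every $d$ in its range.
\end{thm}

The bound in (a) is $\frac18d^2+\frac1{24}d^3+\cdots$, so \eqref{IMbound} fails for operators of arbitrarily small diameter. In contrast, Hoeffding's bound $e^{d^2/8}$ survives for $d\le d_1$. No non-constant random variable attains it, but an operator does.

We begin the next section with the extremal examples and a reduction to complex symmetric matrices. Theorems~\ref{main} and~\ref{jensen} are proved in Section~\ref{ss:sphere}, and Theorem~\ref{small} in Section~\ref{ss:small}.

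\section{Results}

All the claims of sharpness come from
\[
  A_{a,b}=\begin{pmatrix}0&ib\\ ib&2a\end{pmatrix},\qquad x=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Here $\E A_{a,b}=0$, $\Diam H=2a$ and $\Diam K=2b$. The Cayley--Hamilton theorem gives $\E e^{tA_{a,b}}=g(t)$, and for $t\ge T$ the matrix $(T/t)A_{a,b}$ gives a zero at time $t$.

The matrix $J=A_{1,1}$ satisfies $(J-1)^2=0$, and $W(J)$ is the disk with centre $1$ and radius $1$. So for complex $\lambda$,
\[
  \Diam(\lambda J)=2\abs\lambda,\qquad \E e^{\lambda J}=(1-\lambda)e^\lambda .
\]
Taking $\lambda=d/2$ shows that Theorem~\ref{main} and Theorem~\ref{small}(a) are sharp, and $J-1$ does the same for Corollary~\ref{range}. For $d\le4$ we can instead choose $\abs\lambda=d/2$ and $\abs{1-\lambda}=1$. Then $\Re\lambda=\abs\lambda^2/2$, so $\abs{\E e^{\lambda J}}=e^{d^2/8}$.

It remains to prove the inequalities. For $\xi,\eta\in\Complexes^n$, let $\xi\cdot\eta=\sum_j\xi_j\eta_j$, without conjugation. The symbol $\norm\xi$ still denotes the Hermitian norm.

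\begin{lemma}\label{real}
It suffices to prove Theorems \ref{main}--\ref{small} when $H$ and $K$ are real symmetric matrices and $x\in\Reals^n$.
\end{lemma}

\begin{proof}
Let $V_N$ be the real span of the vectors obtained from $x$ by applying at most $N$ factors $H$ or $K$, with the inner product $\Re\langle\cdot,\cdot\rangle$. Let $H_N,K_N$ be the real symmetric matrices of the forms $\langle Hu,u\rangle$, $\langle Ku,u\rangle$ in an orthonormal basis of $V_N$, and put $A_N=H_N+iK_N$. For real $\alpha,\beta$, the eigenvalues of $\alpha H_N+\beta K_N$ lie in $W(\alpha H+\beta K)$. Since numerical ranges are convex, $W(A_N)\subseteq\overline{W(A)}$, so $A_N$ inherits the hypotheses.

For $j\le N$ and real $\beta$ we have $x\cdot(H_N+\beta K_N)^jx=\E(H+\beta K)^j$. Both sides are polynomials in $\beta$, so they agree at $\beta=i$. As $\norm{A_N}\le2\norm A$, it follows that $x\cdot e^{zA_N}x\to\E e^{zA}$ locally uniformly in $z$. The inequalities pass to the limit. In the case of Theorem~\ref{main}, the bound itself keeps these functions uniformly away from $0$ on $\abs z\le1$.
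\end{proof}

From now on $A$ has this form, with $n\ge2$ as $n=1$ is trivial. We subtract a constant to make $\E A=0$, and put
\[
  f(z)=x\cdot e^{zA}x .
\]
A Hermitian matrix $S$ is within $\frac12\Diam S$ of a scalar. This gives Popoviciu's inequality
\begin{equation}\label{pop}
  \norm{Su-\langle Su,u\rangle u}\le\tfrac12\Diam S\qquad(\norm u=1).
\end{equation}
We also note that $\Diam(H\cos\theta+K\sin\theta)\le\Diam A$ for all real $\theta$.

\subsection{The complex sphere: proofs of Theorems \ref{main} and \ref{jensen}}\label{ss:sphere}

A standard proof of Hoeffding's bound identifies $(\log f)''$ as the variance of a tilted distribution~\cite[Lemma~2.2]{BLM}. Tilting by $e^{tA}$ destroys positivity, but the symmetry of $A$ lets us measure by how much. Define
\[
  \Sigma=\{\xi\in\Complexes^n:\xi\cdot\xi=1\},\qquad
  m(\xi)=\xi\cdot A\xi,\qquad v(\xi)=\xi\cdot A^2\xi-m(\xi)^2 .
\]
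The real and imaginary parts of $\xi\in\Sigma$ are orthogonal, and their squared norms differ by $1$. Hence
\begin{equation}\label{frame}
  \xi=e_1\cosh\tfrac s2+ie_2\sinh\tfrac s2
\end{equation}
for some real orthonormal $e_1,e_2$, where $s=s(\xi)\ge0$ is given by $\cosh s=\norm\xi^2$.

For a real unit vector $u$, write $(A-m(u))u=y+ik$ with $y,k$ real. Then $v(u)=\norm y^2-\norm k^2+2i\,y\cdot k$, and
\[
  2\norm{y\cos\theta+k\sin\theta}^2=\norm y^2+\norm k^2+\Re\bigl(e^{-2i\theta}v(u)\bigr).
\]
If $\Diam A\le2r$, then \eqref{pop} gives $\norm y^2+\norm k^2+\abs{v(u)}\le2r^2$. Therefore
\begin{equation}\label{var}
  \abs{v(u)}\le r^2,\qquad \abs{v(u)}+\Re v(u)\le2(r^2-\norm k^2).
\end{equation}

Since $A$ is symmetric, $f(t)=e^{tA/2}x\cdot e^{tA/2}x$. So, up to the first positive zero of $f$, there is a smooth path $\xi_t=e^{tA/2}x/\sqrt{f(t)}$ in $\Sigma$ with $\xi_0=x$. It satisfies
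\begin{equation}\label{flow}
  \xi_t'=\tfrac12(A-m(\xi_t))\xi_t,\qquad
  (\log f)'(t)=m(\xi_t),\qquad (\log f)''(t)=v(\xi_t).
\end{equation}

\begin{lemma}\label{key}
Suppose $\Diam H\le2a$, $\Diam K\le2b$ and $\Diam A\le2r$, and put $\varphi(s)=a\sinh s+b\cosh s$. Then
\begin{itemize}
\item[(i)] $\frac{d}{dt}s(\xi_t)\le\varphi(s(\xi_t))$ wherever $s(\xi_t)>0$;
\item[(ii)] $\Re v(\xi)\ge-\varphi(s(\xi))^2$ for all $\xi\in\Sigma$;
\item[(iii)] $\abs{v(\xi)}\le r^2e^{2s(\xi)}$ for all $\xi\in\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Use \eqref{frame}, write $B_{jl}=e_j\cdot Be_l$ for a matrix $B$, and put $h_\pm=\frac12(H_{22}\pm H_{11})$. Then $\abs{h_-}\le a$, and $\abs{K_{12}}\le b$ by \eqref{pop}. Expanding,
\[
  \bar\xi\cdot H\xi=h_+\cosh s-h_-,\qquad
  \Re m(\xi)=h_+-h_-\cosh s-K_{12}\sinh s .
\]
At $\xi=\xi_t$, equation \eqref{flow} now gives
\[
  (\cosh s)'=\bar\xi\cdot H\xi-\norm\xi^2\,\Re m(\xi)=(h_-\sinh s+K_{12}\cosh s)\sinh s,
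\]
which proves (i).

For (ii), let $P$ be the orthogonal projection onto $\{e_1,e_2\}^\perp$, and let $\eta=-ie_1\sinh\frac s2+e_2\cosh\frac s2$. Then $\eta\cdot\eta=1$ and $\eta\cdot\xi=0$. Thus $A\xi=m(\xi)\xi+\mu\eta+PA\xi$, where
\[
  \mu=\eta\cdot A\xi=A_{12}\cosh s+\tfrac i2(A_{22}-A_{11})\sinh s .
\]
It follows that $v(\xi)=\mu^2+PA\xi\cdot PA\xi$. So $-\Re v(\xi)$ is at most the squared norm of the real vector
\[
  (\Im\mu,\ \Im PA\xi)=\bigl(K_{12}\cosh s,\ PKe_1\cosh\tfrac s2\bigr)+\bigl(h_-\sinh s,\ PHe_2\sinh\tfrac s2\bigr).
\]
The first summand has norm at most $b\cosh s$, since $K_{12}^2+\norm{PKe_1}^2\le b^2$ by \eqref{pop}. The second has norm at most $a\sinh s$, since $\sinh\frac s2\le\frac12\sinh s$ and
\[
  4h_-^2+\norm{PHe_2}^2\le\norm{(H-H_{11})e_2}^2\le4a^2 .
\]

For (iii) we use Bernstein's classical argument for the growth of a trigonometric polynomial. Let $u(\tau)=e_1\cos\tau+e_2\sin\tau$ and $\omega=e^{2i\tau}$. Every quadratic form in $u(\tau)$ is a linear combination of $\omega^{-1}$, $1$ and $\omega$. Hence $\omega^2v(u(\tau))$ is a polynomial in $\omega$. By \eqref{var} its modulus is at most $r^2$ on the unit circle, and so in the unit disk. Now take $\tau=is/2$, for which $u(\tau)=\xi$ and $\omega=e^{-s}$.
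\end{proof}

\begin{proof}[Proof of Theorem~\ref{jensen}]
If $b=0$, then $K=0$ and Lemma~\ref{classical} applies. So let $b>0$, and put $\Phi(s)=\int_0^s d\sigma/\varphi(\sigma)$. The function $\Phi(s(\xi_t))$ is continuous and vanishes at $0$. By Lemma~\ref{key}(i), its derivative is at most $1$ wherever the function is positive. Hence, as long as $t<T$ and $\xi_t$ is defined,
\begin{equation}\label{compare}
  s(\xi_t)\le\sigma(t),\qquad\text{where }\sigma=\Phi^{-1}.
\end{equation}
On approach to a zero of $f$ we would have $\norm{\xi_t}\to\infty$. So $f$ has no zero in $[0,T)$, and \eqref{compare} holds throughout that interval.

Put $\beta=a(\cosh\sigma-1)+b\sinh\sigma$. Since $\sigma'=\varphi(\sigma)$, we have
\[
  \beta(0)=0,\qquad \beta'=\varphi(\sigma)^2=\beta^2+2a\beta+b^2 .
\]
It follows that $\exp(-\int_0^t\beta)$ solves the initial value problem for $g$, so it equals $g(t)$ on $[0,T)$. As $-g'/g=\beta\to\infty$ when $t\to T$, the first positive zero of $g$ is indeed $T$. By \eqref{flow}, \eqref{compare} and Lemma~\ref{key}(ii),
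\[
  (\log\abs f)''\ge-\varphi(\sigma)^2=(\log g)''.
\]
Both $\log\abs f$ and $\log g$ vanish at $0$ together with their first derivatives, so $\abs f\ge g$ on $[0,T)$.

For the upper bound, let $L(t)=\log\norm{e^{tA/2}x}^2$, so that $\abs{f(t)}\le e^{L(t)}$. Let $u$ be the unit vector in the direction of $e^{tA/2}x$. Then $L'=\langle Hu,u\rangle$, and by \eqref{pop},
\[
  L''=\Re\bigl\langle Au-\langle Au,u\rangle u,\ Hu-\langle Hu,u\rangle u\bigr\rangle\le(a+b)a .
\]
Since $L(0)=L'(0)=0$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $d>0$ and take $a=b=r=d/2$. Then $\varphi(s)=re^s$, $T=1/r>1$ and $e^{\sigma(t)}=1/(1-rt)$. So $f$ has no zero in $[0,1]$, and \eqref{flow}, \eqref{compare} and Lemma~\ref{key}(iii) give
\[
  \abs{\log f(1)}\le\int_0^1(1-t)\abs{v(\xi_t)}\,dt
  \le\int_0^1\frac{r^2(1-t)}{(1-rt)^2}\,dt=-\log(1-r)-r. \qedhere
\]
\end{proof}

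Corollary~\ref{range} follows because this bound does not depend on $x$ and $W(A)$ is bounded.

\subsection{Small diameter: proof of Theorem \ref{small}}\label{ss:small}

We now rescale so that $\Diam A\le2$, and bound $f(z)$ for $\abs z=d/2$. For $\xi\in\Sigma$, define
\[
  F(\xi,z)=e^{-zm(\xi)}\,\xi\cdot e^{zA}\xi-1 .
\]
Let $M(t)$ be the maximum of $\abs{F(u,z)}$ over real unit vectors $u$ and $\abs z=t$. The function $M$ is locally Lipschitz and $M(0)=0$.

\begin{lemma}\label{extend}
For all $\xi\in\Sigma$ and $z\in\Complexes$, we have $\abs{F(\xi,z)}\le M(\abs ze^{s(\xi)})$.
\end{lemma}

\begin{proof}
Let $s=s(\xi)$, and let $u(\tau)$ and $\omega$ be as in the proof of Lemma~\ref{key}(iii). Because $u(\tau)\cdot u(\tau)=1$, every non-constant quadratic form in $F(u(\tau),ze^s\omega)$ is multiplied by a positive power of $\omega$. So this is an entire function of $\omega$. Its modulus is at most $M(\abs ze^s)$ on the unit circle, and hence at $\omega=e^{-s}$.
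\end{proof}

\begin{proof}[Proof of Theorem~\ref{small}(a)]
Let $t\in(0,1)$ be a point where $M$ is differentiable and $M=M(t)\le1$. Adding a constant to $A$, or multiplying it by a number of modulus $1$, does not change $M$. Taking $x$ to be a maximising vector, we may therefore assume that $\E A=0$ and $f(t)-1=Me^{i\theta}$ for some real $\theta$. The function $\Re\, e^{-i\theta}(f-1)$ touches $M$ from below at $t$, so $M'=\Re\, e^{-i\theta}f'(t)$.

Put $v=v(x)$ and $\kappa=\norm{Kx}\le1$. As $h\downarrow0$, \eqref{frame} and \eqref{flow} give $s(\xi_h)=\kappa h+O(h^2)$ and
\[
  F(\xi_h,t)+1=e^{-tf'(h)/f(h)}\frac{f(t+h)}{f(h)}=f(t)+h\bigl(f'(t)-tvf(t)\bigr)+O(h^2).
\]
By Lemma~\ref{extend}, $\Re\, e^{-i\theta}F(\xi_h,t)\le M+\kappa thM'+o(h)$. Comparing the terms of order $h$, and using $e^{-i\theta}f(t)=e^{-i\theta}+M$ and \eqref{var}, we obtain
\begin{align*}
  (1-\kappa t)M'&\le t(\abs v+M\,\Re v)=t(1-M)\abs v+tM(\abs v+\Re v)\\
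  &\le t(1-M)+4tM(1-\kappa).
\end{align*}
Since $1-\kappa t=(1-t)+t(1-\kappa)$, this implies
\begin{equation}\label{ode}
  M'\le\max\Bigl\{\frac{t(1-M)}{1-t},\ 4M\Bigr\}.
\end{equation}

The function $M_0(t)=1-(1-t)e^t$ satisfies $M_0'=te^t=t(1-M_0)/(1-t)$. The inequality $4M_0\le te^t$ is equivalent to $(4-3t)e^t\ge4$. This holds at $t=0$ and $t=\frac35$, and so between them by log-concavity. Thus $M_0$ satisfies \eqref{ode} with equality on $[0,\frac35]$, where also $M_0<1$. It follows that $(M-M_0)'\le4(M-M_0)$ at almost every point of that interval where $M_0<M\le1$. Gronwall's inequality now gives $M\le M_0$ on $[0,\frac35]$.
\end{proof}

Part (b) leaves no room for an additive error term, since equality occurs for every $d$. We compare $f$ with the function given by $iJ$, and bound each error by the distance from that example.

\begin{proof}[Proof of Theorem~\ref{small}(b)]
All implied constants are absolute. Note that $\norm H,\norm K\le2$. Suppose that $\log\abs{f(z)}>t^2/2$, where $z=te^{i\psi}$ and $t>0$ is small. Rotating $A$ and $z$ in opposite directions, we may assume that $v=v(x)\ge0$ and $\abs\psi\le\pi/2$. Put $\eps=1-v\ge0$. From $\log\abs{f(z)}=\frac12vt^2\cos2\psi+O(t^3)$ we get $\eps=O(t)$ and $\psi=O(\sqrt t)$.

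We first record what the diameter says about $A$ near $x$. Write $Hx=\rho w$, with $\norm w=1$ and $0<\rho\le1$, and let $k=Kx$. As $v$ is real, $x$, $w$ and $k$ are mutually orthogonal, and $\eps=(1-\rho^2)+\norm k^2$. We can then write
\[
  Hw=\rho x+2\alpha w+p,\qquad Kw=2\gamma w+q,\qquad p,q\perp x,w .
\]
Conjugating $A$ and $z$ if necessary, assume $\gamma\ge0$. Put $\delta=1-\gamma^2$ and $Q=\norm q^2$. By \eqref{pop}, $\norm p^2\le\eps$ and $Q\le1$.

Let $\tau$ be real, $S=H+\tau K$, and $u$ a real unit vector orthogonal to $w$. The compression of $S$ to the span of $w$ and $u$ has diameter at most $2\sqrt{1+\tau^2}$. That is,
\begin{equation}\label{plane}
  (w\cdot Su)^2+\bigl(\alpha+\tau\gamma-\tfrac12u\cdot Su\bigr)^2\le1+\tau^2 .
\end{equation}
For $u=x$ this says that $\delta\tau^2-2\alpha\gamma\tau+1-\rho^2-\alpha^2\ge0$ for all $\tau$. Hence
\begin{equation}\label{alpha}
  0\le1-\gamma\le\delta,\qquad \alpha^2\le(1-\rho^2)\delta .
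\end{equation}
Next take $\tau=\frac1{10}$ and $u=(x+\tau q)/\sqrt{1+\tau^2Q}$. Since $\norm S\le2\sqrt{1+\tau^2}<2.1$,
\[
  (w\cdot Su)^2=1+\tau^2Q+O(\eps+\sqrt{\eps Q}),\qquad
  \abs{u\cdot Su}\le2.1\,\tau^2Q+O(\sqrt{\eps Q}).
\]
The second square in \eqref{plane} is at least $\tau^2\gamma^2-2\tau\abs\alpha-\tau\abs{u\cdot Su}$. Therefore $0.79\,Q\le\delta+O(\eps+\sqrt{\eps\delta}+\sqrt{\eps Q})$. As $0.79>\frac34$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{Q}
  Q\le\tfrac43\delta+O(\eps).
\end{equation}

Now let $B=A-i$ and $\nu_j=x\cdot B^jx$. Then $\nu_1=-i$ and $\nu_2=-\eps$. From $Ax=\rho w+ik$ and $Aw=\rho x+2(\alpha+i\gamma)w+p+iq$ we find
\begin{align*}
  \nu_3&=Ax\cdot A^2x-3iv+i=2(\alpha-k\cdot q)-2i(1-\gamma)+O(\eps),\\
  B^2x&=-2i(1-\gamma)w+iq+O(\sqrt\eps),\\
  \nu_4&=B^2x\cdot B^2x=-4(1-\gamma)^2-Q+O(\eps+\sqrt{\eps\delta}).
\end{align*}
For $j\ge5$ we have $\abs{\nu_j}\le\norm B^{j-4}\norm{B^2x}^2=O(5^j(\eps+\delta))$. Also, by \eqref{alpha} and the Cauchy--Schwarz inequality,
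\begin{equation}\label{cs}
  \abs{\alpha-k\cdot q}\le\sqrt{\eps(\delta+Q)} .
\end{equation}

Put $f_0(z)=(1-iz)e^{iz}$ and $R=\eps t^2+\delta t^4$, noting that $t^3\sqrt{\eps\delta}\le R$. Since $f/f_0=1+(1-iz)^{-1}\sum_{j\ge2}\nu_jz^j/j!$, the estimates above give
\[
  \log\frac{f(z)}{f_0(z)}=-\frac{\eps z^2}2+\frac{z^3}3\bigl(\alpha-k\cdot q-i(1-\gamma)\bigr)+\frac{z^4}{24}(4\delta-Q)+O(tR).
\]
Taking real parts and using $\psi=O(\sqrt t)$,
\[
  \log\Bigl|\frac{f(z)}{f_0(z)}\Bigr|=-\frac{\eps t^2}2+\frac{t^3}3(\alpha-k\cdot q)+(1-\gamma)t^3\sin\psi+\frac{t^4}{24}(4\delta-Q)+O(\sqrt t\,R).
\]
Let $X=\abs{1-iz}^2-1=t^2+2t\sin\psi$ and $Y=X-(1-\gamma)t^2$. Then
\begin{gather*}
  \log\abs{f_0(z)}=\tfrac12\bigl(t^2+\log(1+X)-X\bigr)=\tfrac12t^2-\tfrac14X^2+O(tX^2),\\
  -\tfrac14X^2+(1-\gamma)t^3\sin\psi=-\tfrac14Y^2-\tfrac14\delta t^4,
\end{gather*}
and $X^2\le2Y^2+2R$. Adding,
\[
  \log\abs{f(z)}-\frac{t^2}2=-\frac{Y^2}4-\frac{\eps t^2}2+\frac{t^3}3(\alpha-k\cdot q)-\frac{t^4}{24}(2\delta+Q)+O\bigl(\sqrt t\,(Y^2+R)\bigr).
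\]
By \eqref{cs}, the third term on the right is at most $\frac{17}{36}\eps t^2+\frac1{17}(\delta+Q)t^4$. Applying \eqref{Q}, and using $\frac1{17}-\frac1{12}+\frac43(\frac1{17}-\frac1{24})=-\frac1{612}$, we conclude that
\[
  \log\abs{f(z)}-\frac{t^2}2\le-\frac{Y^2}4-\frac{\eps t^2}{36}-\frac{\delta t^4}{612}+O\bigl(\sqrt t\,(Y^2+\eps t^2+\delta t^4)\bigr).
\]
The right side is at most $0$ once $t$ is below an absolute constant, which is a contradiction.
\end{proof}

\subsection{Conclusions}

Theorem~\ref{main} and the lower bound in Theorem~\ref{jensen} cover the whole range in which such bounds can exist, but Theorem~\ref{small} is proved only for small $d$. We have not estimated $d_1$, and we conjecture that the inequality in part (b) holds for all $d$. It is trivial for $d\ge8$, since $\norm{e^{A-\E A}}\le e^d$, and Theorem~\ref{jensen} gives it for all $d$ with $\frac14$ in place of $\frac18$.

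Part (a) must fail eventually, because real random variables on two points already give values of order $e^d/d$. We do not know where it first fails.

Finally, the cumulants of $\lambda J$ are $-(j-1)!\,\lambda^j$ for $j\ge2$. One can ask whether Theorem~\ref{main} holds term by term, that is, whether the $j$th cumulant of every operator of diameter $d$ has modulus at most $(j-1)!\,(d/2)^j$ for all $j\ge2$. The case $j=2$ is \eqref{var}.

\end{document}
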